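# Continuity Characterizes Venn-Abers Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-calibrating conformal prediction rests on a regression version of Venn-Abers calibration, whose set of predictions always contains a perfectly calibrated one. Every binning rule gives the same guarantee, so we ask what singles out isotonic regression. The answer is continuity. Every deterministic, symmetric, perfectly calibrated rule that is continuous in the outcomes is Venn-Abers calibration for a preorder chosen without the outcomes. If the rule instead has jumps of size at most $\delta$, it is within $2(n+1)^3\delta$ of such a procedure. We then find the statistical price of continuity. Given $d\ge2$ models, one of which is correct up to a monotone Lipschitz transformation, the minimax squared error of deterministic, continuous, perfectly calibrated rules is $n^{-2/(d+1)}$ for fixed $d$, up to a logarithmic factor. Sample splitting does not help. Dropping any one of the three requirements allows the rate $n^{-2/3}+n^{-1}\log d$.

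## 1 Introduction

A point prediction is perfectly calibrated if it equals the mean outcome among the cases that receive it. Venn predictors attain this in finite samples by imputing the unseen outcome and reporting one prediction for each imputation. Venn-Abers calibration does so with isotonic regression (Vovk and Petej, 2014). Van der Laan and Alaa (2024) extended it from binary to real-valued outcomes, and used it to build Self-Calibrating Conformal Prediction (SC-CP), whose intervals are valid conditional on the calibrated prediction.

Isotonic regression appears to be incidental to these guarantees. Regression trees and other outcome-adaptive bins are equally valid (van der Laan and Alaa, 2025), and they can learn from the calibration data which feature or model to use. Real-valued outcomes, however, raise a question that has no meaning for binary ones. Isotonic regression is continuous in the outcomes, whereas an arbitrarily small change in one outcome can move the split of a tree. Which perfectly calibrated rules are continuous, and what can they learn?

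We answer both questions. Among deterministic symmetric rules, the continuous ones are exactly the Venn-Abers calibrators for outcome-independent preorders. Without symmetry, continuity still forces the in-sample loss to be convex and submodular. Using an argument from circuit complexity, we deduce that a rule which fits each of several models must also fit pure noise. This gives a curse of dimensionality in the number of candidate models, and we determine its exponent.

## 2 Problem setup

### 2.1 Notation

Let $N=n+1\ge2$. Unless stated otherwise, the pairs $(X_i,Y_i)\in\mathcal X\times[0,1]$, $i\in[N]$, are i.i.d. from $P$, with regression function $\mu(x)=E[Y\mid X=x]$. The first $n$ pairs form the calibration set $\mathcal C_n$, and $Y_N$ is unseen. For $v\in\mathbb R^N$ and $A\subset[N]$, write $v(A)=\sum_{i\in A}v_i$, and let $1_A$ be the indicator vector. Inequalities, products, $\wedge$ and $\vee$ act coordinatewise. The letter $C$ denotes absolute constants.

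### 2.2 Multi-predictions and fitted values

A *rule* is a measurable function $F(\mathcal C_n;x,u)\in[0,1]$ of the calibration data, a context $x$ and an imputed outcome $u$. Its *multi-prediction* is $\{F(\mathcal C_n;X_N,u):u\in[0,1]\}$. This set contains the *oracle prediction* $F^*=F(\mathcal C_n;X_N,Y_N)$.

A rule may also use a random seed, independent of the data. It is *deterministic* if it does not, and *symmetric* if it ignores the order of $\mathcal C_n$. For fixed contexts $x_1,\dots,x_N$, a deterministic symmetric rule has a *fitted-value map* $T:[0,1]^N\to[0,1]^N$,
$$T_i(y)=F\big(\{(x_l,y_l)\}_{l\ne i};\,x_i,y_i\big).$$

### 2.3 A continuity objective

We study rules with the following two properties.

> **(i) Perfect calibration:** $E[Y_N\mid F^*]=F^*$ for every finitely supported $P$.
>
> **(ii) Continuity:** $F$ is continuous in each of its $N$ outcome arguments when the contexts, the seed and the other outcomes are fixed.

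Restricting (i) to finite supports weakens our hypotheses. The calibrated rules that we construct are perfectly calibrated for all exchangeable data.

We also relax (ii). A rule has *jumps at most $\delta$* if, as a function of any one outcome $u$, it satisfies $\limsup_{u'\to u}|F(u')-F(u)|\le\delta$ everywhere. Property (ii) is the case $\delta=0$.

## 3 Venn-Abers calibration over a preorder

### 3.1 Preliminaries on isotonic regression

A preorder $\preceq$ on $[N]$ is a reflexive and transitive relation. It defines the cone $K=\{v:v_i\le v_l\text{ whenever }i\preceq l\}$. A set $A$ is an *upper set* if $1_A\in K$. Isotonic regression is the Euclidean projection $w=\mathrm{iso}(y)$ onto $K$. It is nonexpansive and nondecreasing in $y$, and it satisfies
$$(y-w)(A)\le0\ \text{ for upper sets }A,\qquad (y-w)(B)=0\ \text{ for level sets }B\text{ of }w\tag{1}$$
(Robertson et al., 1988, Chapter 1).

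An *ordering scheme* measurably assigns a preorder to each list of $N$ contexts, in such a way that relabeling the contexts relabels the preorder.

> **Algorithm 1: Venn-Abers rule $F_\preceq$**
>
> 1. Apply the ordering scheme to $X_1,\dots,X_n,x$.
> 2. For each $u$, output the last coordinate of $\mathrm{iso}(Y_1,\dots,Y_n,u)$.

Ordering by a model $f$ gives the procedure of van der Laan and Alaa (2024). An equivalence relation gives Venn calibration with outcome-independent bins.

### 3.2 Calibrating several models

Given $d$ models with values in $[0,1]$, we identify a context with its vector of predictions. Thus $\mathcal X=[0,1]^d$, and $f_j(x)$ is the $j$th coordinate of $x$. Put $b_m(t)=\min\{\lfloor mt\rfloor,m-1\}$. The *grid scheme* with $m$ bins is
$$i\preceq l\iff b_m(f_j(x_i))\le b_m(f_j(x_l))\ \text{ for all }j\in[d].$$

For comparison, we define three rules that learn which model to use. Let $m=\lceil n^{1/3}\rceil$. Let $\mathcal G$ consist of the functions $\theta\circ b_m\circ f_j$, where $j\in[d]$ and $\theta$ is nondecreasing with values in $\{0,1/m,\dots,1\}$.

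> **Algorithm 2: Three selection rules**
>
> 1. Set $n_0=\lceil n/2\rceil$ and $I=\{n_0+1,\dots,N\}$. Give observation $N$ the context $x$ and the imputed outcome $u$.
> 2. Compute probability weights $w_g\propto\exp\{-\sum_{i\le n_0}(Y_i-g(X_i))^2\}$ on $\mathcal G$. Let $\hat g$ have the largest weight.
> 3. Let $V_g$ be the mean outcome over the indices $l\in I$ with $g(X_l)=g(x)$.
> 4. Let $e_+(t)$ and $e_-(t)$ be the means of $(Y_l-t)_+$ and $(t-Y_l)_+$ over $I$. Let the probability measure $\kappa$ have density $e_-$ on $(0,u)$, density $e_+$ on $(u,1)$, and its remaining mass at $u$.
> 5. Output $F_1=V_{\hat g}$, or $F_2=\sum_gw_g\,g(x)$, or the $S$-quantile $F_3$ of
> $$\nu=(1-1/N)\sum_gw_g\delta_{V_g}+\kappa/N,$$
> where the seed $S$ is uniform on $(0,1)$.

## 4 Theoretical guarantees

We first classify symmetric rules. We then drop symmetry and determine how accurate a continuous rule can be. All proofs are in the Appendix.

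**C1)** *Symmetry:* $F$ is deterministic and symmetric.

**Theorem 4.1 (Characterization of Venn-Abers calibration).** *Under C1, the following are equivalent:*

*(a) $F$ satisfies (i) and (ii);*

*(b) $F$ satisfies (i) and is nondecreasing in every outcome;*

*(c) $F=F_\preceq$ for some ordering scheme.*

*More generally, if $F$ satisfies C1 and (i) and has jumps at most $\delta$, then $|F-F_\preceq|\le2N^3\delta$ everywhere for some ordering scheme.*

Statement (a) mentions no order, model or loss function. It nevertheless implies that $F$ is a least-squares fit under order constraints, and that the outcomes play no part in choosing the constraints.

**Corollary 4.2 (Uniqueness).** *Let $f:\mathcal X\to[0,1]$, and let $F$ satisfy C1, (i) and (ii). Suppose that $T_i(y)\le T_l(y)$ whenever $f(x_i)\le f(x_l)$. Then $T$ is isotonic regression over consecutive bins of $f$ that do not depend on the outcomes. If also $T(y)=y$ when $y_i=f(x_i)$ for all $i$, then $F$ is the Venn-Abers regressor of van der Laan and Alaa (2024).*

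Small modifications of isotonic regression can therefore destroy continuity. For example, the experiments of van der Laan and Alaa require at least 20 observations per constant segment. With $N\ge41$ distinct model predictions, least squares under this constraint reproduces a unit step after rank 20, and also one after rank 21. If it were continuous, it would be a projection onto a convex cone and would reproduce their average. But that average has a segment of one observation.

The theorem also determines the groups within which self-calibrated intervals must cover. A symmetric prediction set has coverage at least $1-\alpha$ given $F^*$ under all exchangeable laws exactly when, on every data set, it covers at least a fraction $1-\alpha$ of each level set of $T(y)$, each point being held out in turn. For necessity, order a fixed data set at random; for sufficiency, condition on the unordered data. Under C1, (i) and (ii), these level sets are isotonic blocks, as in SC-CP.

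The next theorem allows sample splitting, cross-fitting and any finite number of coin tosses.

**C2)** *Finite randomness:* $F$ is deterministic, or its seed takes finitely many values.

**C3)** *One model is correct up to recalibration:* $\mu=\theta\circ f_j$ for some $j\in[d]$ and some nondecreasing, 1-Lipschitz $\theta:[0,1]\to[0,1]$.

Let $\mathcal P_d$ be the set of laws satisfying C3. We measure the errors of the oracle prediction and of the whole multi-prediction by
$$R^*(F,P)=E\{F^*-\mu(X_N)\}^2\ \le\ R(F,P)=E\sup_u\{F(\mathcal C_n;X_N,u)-\mu(X_N)\}^2 .$$

**Theorem 4.3 (The price of continuity).** *Let $d\ge2$. Every rule satisfying C2, (i) and (ii) has*
$$\sup_{P\in\mathcal P_d}R^*(F,P)\ \ge\ \frac{n^{-2/(d+1)}}{768\,d^3}.$$
*Conversely, Algorithm 1 with the grid scheme and $m=\lfloor\{N/\log(eN)\}^{1/(d+1)}\rfloor$ has*
$$\sup_{P\in\mathcal P_d}R(F_\preceq,P)\ \le\ C\Big\{\frac{\log(eN)}N\Big\}^{2/(d+1)}.$$

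Up to logarithms, two models can be handled at the usual isotonic rate $n^{-2/3}$, but three only at the rate $n^{-1/2}$. With $d=\lceil\log_2n\rceil$ models, the error is at least of order $(\log n)^{-3}$. The lower bound uses only $d+1$ laws: either $Y=f_j(X)$ for some $j$, or $Y$ is an independent fair coin.

The following result shows that the difficulty comes from combining the three requirements.

**Theorem 4.4 (Any two requirements are compatible with model selection).** *In Algorithm 2, $F_1$ satisfies C2 and (i), $F_2$ satisfies C2 and (ii), and $F_3$ satisfies (i) and (ii). Each of these rules has*
$$\sup_{P\in\mathcal P_d}R(F,P)\le C\Big(n^{-2/3}+\frac{\log d}n\Big).$$

**Limitations.** The results concern exact calibration and continuity in all outcomes. Continuity in the imputed outcome alone is not enough, since $F_1$ is affine in it. The rule $F_3$ is calibrated on average over its seed, not conditionally on it. We do not know whether the factors $N^3$, $d^3$ and $\log(eN)$ are necessary.

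### 4.1 Related work

For binary outcomes, Vovk and Petej (2014, Theorem 2) show that an invariant multiprobabilistic predictor with an invariant, perfectly calibrated selector contains a Venn predictor. Our Lemma A.1 is a version of their completeness argument. For real outcomes, Gavrilopoulos and Ziegel (2026, Proposition 2.1) show that in-sample calibrated procedures are those that average over bins. Both results leave the bins arbitrary, and Theorem 4.1 determines which choices are continuous. Allen et al. (2025) and van der Laan and Alaa (2025) derive out-of-sample guarantees from in-sample calibration in greater generality. Petej and Vovk (2026) extend Venn-Abers regression to unbounded outcomes.

Dykstra (1970) characterized conditional expectation given a $\sigma$-lattice, the measure-theoretic form of isotonic regression, by operator axioms. In our setting, idempotence, homogeneity, monotonicity and nonexpansiveness are all consequences of calibration and continuity.

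Han et al. (2019) study the dependence of isotonic regression on dimension when the target is a general monotone function. Our targets depend on a single coordinate, and our lower bound covers all rules satisfying C2, (i) and (ii). Its combinatorial step is Razborov's (1992) argument that submodular complexity measures are small on random Boolean functions. The upper bound uses the tangent-cone method (Bellec, 2018), and Algorithm 2 uses standard exponential weights (Catoni, 2004).

## 5 Extensions

The equivalence in Theorem 4.1 holds when the outcome space is any nondegenerate interval, including $\mathbb R$. Apply it on each compact subinterval, and note that isotonic regression on a nondegenerate cube determines its preorder.

Our proofs use the fact that sums are preserved on level sets, so they do not cover quantiles. A classification of continuous quantile-calibrated rules would give the corresponding result for the thresholds of conformal prediction.

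## Appendix: Proofs

### A.1 Reduction to in-sample calibration

Assume C2 and fix contexts $x_1,\dots,x_N$. Let $\Omega$ be the finite probability space of pairs $\omega=(a,s)$, where $a$ is a uniform permutation of $[N]$ and $s$ is an independent seed. Discard seeds of probability zero, and write $\langle\cdot\rangle$ for expectation on $\Omega$. Identify $y\in\mathbb R^N$ with the function $\omega\mapsto y_{a(N)}$. With $z_i=(x_i,y_i)$, define
$$T(y)(\omega)=F(z_{a(1)},\dots,z_{a(n)};z_{a(N)}),\quad\text{using seed }s.$$
Under C1 this depends only on $a(N)$. We may then replace $\Omega$ by $[N]$ and recover the fitted-value map.

**Lemma A.1.** *Under C2 and (i), on each of its level sets $T(y)$ equals the average of $y$ over that set.*

*Proof.* Fix $t$ and take $P=\sum_ip_i\delta_{z_i}$. Then $E[(Y_N-t)1\{F^*=t\}]$ is a homogeneous polynomial of degree $N$ in $p$. It vanishes on the simplex, so it vanishes identically. Its coefficient of $p_1\cdots p_N$ is $N!\,\langle(y-t)1\{T(y)=t\}\rangle$. ∎

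### A.2 Proof of Theorem 4.1 and Corollary 4.2

Assume (c). For exchangeable data, bounded measurable $h$ and $w=\mathrm{iso}(Y)$, equation (1) gives
$$E[h(F^*)(Y_N-F^*)]=N^{-1}E\sum_ih(w_i)(Y_i-w_i)=0.$$
Hence (c) implies (a) and (b).

Under (b), raising one outcome by $t$ raises the fitted values by nonnegative amounts. These sum to $t$ by Lemma A.1, so (b) implies (a).

It remains to prove the bound $2N^3\delta$, whose case $\delta=0$ shows that (a) implies (c). Fix the contexts and define
$$\mathcal U=\{A:T(1_A)=1_A\},\qquad i\preceq l\iff\text{every }A\in\mathcal U\text{ containing }i\text{ contains }l.$$
By C1 and the measurability of $F$, this is an ordering scheme. It does not depend on $\delta$, so it suffices to prove the bound for every $\delta$ strictly larger than the given one. We may assume $N^3\delta<1$, since otherwise the bound is trivial.

A *chain* is a finite sequence $y^0,\dots,y^L$ whose fits $v^l=T(y^l)$ satisfy $\|v^{l+1}-v^l\|_\infty\le\delta$. Any two vectors are joined by a chain that is monotone in each coordinate. To see this, move one coordinate at a time. Each point of a coordinate segment has a neighborhood in which $T$ is within $\delta$ of its value at that point. So the supremum of the positions reachable by monotone chains is reachable, and it must be the end of the segment.

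Call $A$ *closed at $l$* if it is a union of level sets of $v^l$. In that case $v^l(A)=y^l(A)$ by Lemma A.1.

**Step 1: A closed set cannot fall far.** Suppose that $A$ has size $a\ge1$, is closed throughout a chain, and has outcomes that are nondecreasing along the chain. We claim that
$$\min_Av^l\ge\min_Av^0-2(a-1)\delta.\tag{2}$$

Let $b=\min_Av^0$, and let $S^l_k$ be the sum of the $k$ smallest entries of $v^l$ on $A$. Put
$$\varphi_l(k)=S_k^l-kb+2\delta k(a-k),\qquad 0\le k\le a.$$
We show by induction that $\varphi_l\ge0$. This is clear for $l=0$. For every $l$, we also have $\varphi_l(0)=0$ and $\varphi_l(a)=y^l(A)-ab\ge0$.

Suppose that $\varphi_{l+1}$ has a negative minimum, attained at $k$. Then $0<k<a$, and the second difference at $k$ is nonnegative. This means that the $k$th and $(k+1)$th smallest entries of $v^{l+1}$ on $A$ differ by at least $4\delta$. Let $B$ index the $k$ smallest. At time $l$, the entries on $B$ lie at least $2\delta$ below those on $A\setminus B$. Thus $B$ is closed at both times, and
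$$S_k^{l+1}=y^{l+1}(B)\ge y^l(B)=S_k^l.$$
Hence $\varphi_{l+1}(k)\ge\varphi_l(k)\ge0$, a contradiction.

Taking $k=1$ gives (2). By reflection, if the outcomes on $A$ are nonincreasing, then $\max_Av^l\le\max_Av^0+2(a-1)\delta$.

**Step 2: Approximate monotonicity.** Put $\eta=N^2\delta<1/N$. We claim that
$$y\le y'\ \Longrightarrow\ T(y')\ge T(y)-\eta.\tag{3}$$

Take a nondecreasing chain from $y$ to $y'$ and fix $i$. Let $A_0$ be the level set of $v^0$ containing $i$. Let $A_{l+1}$ be the union of the level sets of $v^{l+1}$ that meet $A_l$. These sets increase, and $A_l$ is closed at $l$.

The minima $\beta_l=\min_{A_l}v^l$ satisfy $\beta_{l+1}=\min_{A_l}v^{l+1}\ge\beta_l-\delta$. Over a maximal stretch on which $A_l$ is constant and has size $a$, they fall by at most $2(a-1)\delta$, by (2). Each size occurs in at most one stretch. The total fall is therefore at most $\sum_{a=1}^N(2a-1)\delta=\eta$. Since $\beta_0=T_i(y)$ and $\beta_L\le T_i(y')$, this proves (3).

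**Step 3: The upper sets.** By Lemma A.1, $\mathcal U$ contains $\emptyset$ and $[N]$. Also, the fitted values of a binary vector are fractions with denominator at most $N$. If such a value is within $\eta$ of $0$ or $1$, it equals that endpoint.

Let $A,B\in\mathcal U$. By (3), $T(1_{A\cup B})$ equals $1$ on $A\cup B$, and $T(1_{A\cap B})$ equals $0$ off $A\cap B$. Since $T$ preserves the total sum, both sets belong to $\mathcal U$.

Every member of $\mathcal U$ is an upper set. Conversely, an upper set $V$ equals $\bigcup_{i\in V}\bigcap_{A\in\mathcal U,\,A\ni i}A$. So $\mathcal U$ is exactly the family of upper sets.

For $A\in\mathcal U$, (3) gives $T(y)\ge T(y1_A)-\eta$, and $T(y1_A)\le\eta$ off $A$. The entries of $T(y1_A)$ sum to $y(A)$. Consequently,
$$(y-T(y))(A)\le N\eta\qquad(A\in\mathcal U).\tag{4}$$

**Step 4: Gaps define upper sets.** Let $v=T(y)$, and let $V$ be a nonempty proper subset with $\min_Vv-\max_{V^c}v\ge2N\delta$. We claim that $V\in\mathcal U$.

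Take a chain from $y$ to $1_V$ that is nondecreasing on $V$ and nonincreasing off $V$. Suppose that the gap between $V$ and $V^c$ is positive through time $l$. Then both sets are closed through time $l$. By Step 1, the gap at $l$ is at least $2N\delta-2(N-2)\delta=4\delta$, so it is positive at $l+1$. By induction, both sets are closed at the end of the chain. Lemma A.1 then gives $T(1_V)=1_V$.

**Step 5: Comparison with isotonic regression.** Let $v=T(y)$ and $w=\mathrm{iso}(y)$, and fix $i$. Starting at $v_i$, move to the next larger entry of $v$ for as long as one exists at distance less than $2N\delta$. This stops at some $t\in[v_i,v_i+2N^2\delta]$. The set $V=\{l:v_l>t\}$ is empty or satisfies the hypothesis of Step 4, so $V\in\mathcal U$.

Let $A=\{l:w_l\ge w_i\}\in\mathcal U$ and $B=A\setminus V$, so that $i\in B$. By (4), Lemma A.1 and (1),
$$(y-v)(B)=(y-v)(A\cup V)-(y-v)(V)\le N\eta,$$
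$$(y-w)(B)=(y-w)(A)-(y-w)(A\cap V)\ge0.$$
Thus $(w-v)(B)\le N\eta$. Every term of this sum is at least $w_i-t$, so $w_i-t\le N\eta$. Therefore
$$w_i-v_i\le(N^3+2N^2)\delta\le2N^3\delta.$$
For the opposite inequality, apply the same argument to $y\mapsto1-T(1-y)$, whose preorder is the reverse of $\preceq$. This proves Theorem 4.1.

For Corollary 4.2, the first hypothesis makes every member of $\mathcal U$ a set of the form $\{i:f(x_i)>c\}$. These sets are nested, and their successive differences are the bins. The second hypothesis puts $(f(x_i))_i$ in $K$, so every set of this form belongs to $\mathcal U$. ∎

### A.3 Proof of the lower bound in Theorem 4.3

We return to the space $\Omega$ and assume C2, (i) and (ii).

**Lemma A.2.** *The map $T$ extends to $\mathbb R^N$, with $T(c+\lambda y)=c+\lambda T(y)$ for $c\in\mathbb R$ and $\lambda>0$. The functions*
$$\Phi(y)=\langle T(y)^2\rangle,\qquad D(y)=\langle(y-T(y))^2\rangle=\langle y^2\rangle-\Phi(y)$$
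*are nonnegative, convex and positively homogeneous of degree two. Moreover, $D$ is unchanged by adding constants, and*
$$D(y\wedge y')+D(y\vee y')\le D(y)+D(y').\tag{5}$$

*Proof.* Consider a segment $y+tv$ along which $T$ is continuous. By Lemma A.1, at each $t$ every coordinate of $T$ agrees with one of finitely many affine functions of $t$, namely the averages of $y+tv$ over subsets of $\Omega$. Remove the finitely many points at which two distinct such functions cross. On each remaining interval, continuity makes every coordinate follow a single affine function. The partition $\pi$ into level sets is thus constant on the interval, and
$$\tfrac{d}{dt}T(y+tv)=\langle v\mid\pi\rangle,\tag{6}$$
the conditional expectation on $\Omega$.

Applied in coordinate directions, (6) shows that $T$ is nondecreasing and 1-Lipschitz in each outcome. Hence $T$ is jointly continuous, and (6) holds along every segment.

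For $y\in\mathbb R^N$, the pairs $(c,\lambda)$ with $\lambda>0$ and $c+\lambda y\in[0,1]^N$ form a nonempty convex set. On this set, $\{T(c+\lambda y)-c\}/\lambda$ is continuous and takes finitely many values, so it is constant. This defines the extension. It inherits continuity, monotonicity, (6) and the conclusion of Lemma A.1. The identity $D=\langle y^2\rangle-\Phi$, homogeneity and invariance under constants follow.

Since $T$ is constant on the cells of $\pi$, (6) gives, outside finitely many points,
$$\tfrac d{dt}\Phi(y+tv)=2\langle v\,T(y+tv)\rangle,\qquad \tfrac{d^2}{dt^2}\Phi(y+tv)=2\big\langle\langle v\mid\pi\rangle^2\big\rangle\in[0,2\langle v^2\rangle].$$
The first expression is continuous in $t$. Therefore both $\Phi$ and $D$ are convex.

For $v\ge0$, the increment $\Phi(y+v)-\Phi(y)=2\int_0^1\langle v\,T(y+tv)\rangle dt$ is nondecreasing in $y$. Taking $v=y-y\wedge y'$ and comparing the base points $y'$ and $y\wedge y'$ gives
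$$\Phi(y\vee y')-\Phi(y')\ge\Phi(y)-\Phi(y\wedge y').$$
The same relation holds with equality for $\langle y^2\rangle$, which proves (5). ∎

**Lemma A.3.** *Let $k$ be a power of two, and let $\xi_1,\dots,\xi_p\in\{0,\dots,k-1\}^N$. Partition $[N]$ into cells according to the values of $(\xi_1,\dots,\xi_p)$. Let $\sigma\in\{-1,1\}^N$ assign an independent fair sign to each cell. Then*
$$E_\sigma D(\sigma)\le2\sum_{j=1}^p\{D(\xi_j)+D(-\xi_j)\}.$$

*Proof.* The first part is Razborov's (1992) argument. Let $R,R'$ be independent, uniformly random Boolean functions of a given list of binary vectors. Let $b$ be one more binary vector, and put $\bar b=1-b$. A uniformly random Boolean function of the longer list is
$$R^+=(R\wedge b)\vee(R'\wedge\bar b)=(R\vee\bar b)\wedge(R'\vee b).$$
Apply (5) and $D\ge0$ to both representations, add, and take expectations. Using (5) once more,
$$2ED(R^+)\le E\{D(R\wedge b)+D(R\vee b)+D(R\wedge\bar b)+D(R\vee\bar b)\}\le2ED(R)+D(b)+D(\bar b).$$
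Constants have $D=0$. By induction, a uniformly random Boolean function $R$ of $b_1,\dots,b_L$ satisfies
$$ED(R)\le\tfrac12\sum_l\{D(b_l)+D(\bar b_l)\}.\tag{7}$$

Now encode each $\xi=\xi_j$ by $\log_2k$ bits using a Gray code, in which consecutive integers differ in exactly one bit. Each bit, and its complement, is the maximum of the indicators of its maximal runs. A run has indicator $1\{\xi\ge r\}\wedge1\{\xi<r'\}$. Hence, by (5),
$$D(b)+D(\bar b)\le\sum_t\big[D(1\{\xi\ge t\})+D(1\{\xi<t\})\big],$$
where the sum is over those $t$ for which $b$ switches between $t-1$ and $t$. Each $t\in\{1,\dots,k-1\}$ occurs for exactly one bit.

Finally, (5) with the constant vector $1$ gives $D(\xi)\ge D(1\{\xi\ge1\})+D((\xi-1)_+)$. Iterating, $\sum_tD(1\{\xi\ge t\})\le D(\xi)$. The same argument for $k-1-\xi$ gives $\sum_tD(1\{\xi<t\})\le D(-\xi)$. Substitute these bounds into (7), and use $\sigma=2R-1$, so that $D(\sigma)=4D(R)$. ∎

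**The hard laws.** Let $p=d-1$, and choose a power of two $k$ with $n^{1/(d+1)}<k\le2n^{1/(d+1)}$. Draw $\xi$ uniformly from $\{0,\dots,k-1\}^p$ and set
$$f_j(X)=\xi_j/k\quad(j\le p),\qquad f_d(X)=1-\frac1p\sum_{j\le p}f_j(X).$$
Below, $f_j$ and $\xi_j$ also denote the vectors of their $N$ sampled values. Expectations include the contexts, on which $D$ and $\Phi$ depend.

Let $\rho=\sup_{\mathcal P_d}R^*$. By exchangeability, $R^*=E\langle(T(Y)-\mu)^2\rangle$. The law $Y=f_j(X)$ belongs to $\mathcal P_d$. So does the law $Y=(1+\varepsilon)/2$, where $\varepsilon$ is an independent fair sign. Hence
$$ED(f_j)\le\rho\quad(j\in[d]),\qquad E\Phi(\varepsilon)\le4\rho.\tag{8}$$

**Fitting the models forces fitting random signs.** For $j\le p$,
$$-f_j=pf_d+\sum_{l\le p,\,l\ne j}f_l-p.$$
The coefficients of the models sum to $2p-1$. Convexity, homogeneity and invariance under constants give $ED(-f_j)\le(2p-1)^2\rho$. By Lemma A.3,
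$$ED(\sigma)\le2pk^2\{1+(2p-1)^2\}\rho\le8p^3k^2\rho.$$
If $\rho>1/(16p^3k^2)$, the claimed bound already holds. Otherwise $E\Phi(\sigma)=1-ED(\sigma)\ge1/2$.

The size of the cell containing a given index has mean $1+n/k^p\le2k^2$. Let $\sigma'$ equal $\sigma$ on cells of size at most $M=16k^2$, and zero elsewhere. Markov's inequality gives $E\langle(\sigma-\sigma')^2\rangle\le1/8$. By Lemma A.2,
$$\Phi(\sigma)\le2\Phi(\sigma')+2\langle(\sigma-\sigma')^2\rangle,$$
so $E\Phi(\sigma')\ge1/8$.

**Fitting random signs forces fitting noise.** Condition on the contexts. Realize the sign $\sigma_c$ of a cell $c$ as the sign of $\varepsilon(c)$, breaking ties by independent fair coins. For $i\in c$, symmetry gives $E[\varepsilon_i\mid\sigma]=s_c\sigma_c$, where
$$s_c=E|\varepsilon(c)|/|c|\ge(3|c|)^{-1/2}.$$
The inequality follows from Hölder's inequality, $E\varepsilon(c)^2=|c|$ and $E\varepsilon(c)^4\le3|c|^2$.

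The function $(s_c)_c\mapsto E_\sigma\Phi(\sum_cs_c\sigma_c1_c)$ is even and convex in each argument. It is therefore nondecreasing in each $s_c\ge0$. Using Jensen's inequality and then averaging over the contexts,
$$E\Phi(\varepsilon)\ge E\Phi\Big(\sum_cs_c\sigma_c1_c\Big)\ge\frac{E\Phi(\sigma')}{3M}\ge\frac1{384k^2}.$$
By (8), $\rho\ge1/(1536k^2)$. In both cases,
$$\rho\ge\frac1{192\,d^3k^2}\ge\frac{n^{-2/(d+1)}}{768\,d^3}.\qquad∎$$

### A.4 Proof of the upper bound in Theorem 4.3

Condition on the contexts. Let $\mu=\theta\circ f_j$, and write $\mu$ also for the vector of its sampled values. Put $\varepsilon=Y-\mu$, $w=\mathrm{iso}(Y)$ and $g_i=\theta(b_m(f_j(X_i))/m)$. Then $g\in K$ and $\|g-\mu\|_\infty\le1/m$.

Choose $j'\ne j$, and group the indices by the bins of all models other than $f_{j'}$. There are at most $m^{d-1}$ groups. Within a group, the preorder is total and $g$ is constant. List each group in nondecreasing order. Let $K'$ be the cone of vectors that are nondecreasing along every list, and let $\Pi$ be the projection onto $K'$. Put $B=m^{d-1}\log(eN)$.

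**In-sample error.** Since $w-g\in K'$, the projection inequalities for $K$ and $K'$ give
$$\|w-g\|^2\le(Y-g)\cdot(w-g)\le(\|\Pi\varepsilon\|+\|\mu-g\|)\,\|w-g\|.$$

Consider the $r$th entry from the end of a list. By the min–max formula for isotonic regression, its value in $\Pi\varepsilon$ is at most $\max_{l\ge r}S_l/l$, where $S_l$ sums the last $l$ errors. The errors are independent and centered, with variance at most $1/4$. Doob's inequality on dyadic blocks gives
$$E\max_{l\ge r}(S_l/l)^2\le\sum_{a\ge0}\frac{2^{a+1}r}{(2^ar)^2}=\frac4r.$$
The negative part is bounded in the same way from the start of the list. Summing, $E\|\Pi\varepsilon\|^2\le8B$. Hence
$$E\|w-g\|^2\le16B+2N/m^2.\tag{9}$$

**All imputations.** Let $w^{i,u}$ be the fit after replacing $Y_i$ by $u$, so that $\|w^{i,u}-w\|\le1$. Suppose that $i$ is the $r$th entry from the end of its list. Let $a_i$ be the mean of $|w-g|$ over the last $r$ entries. Since $w^{i,u}-g$ is nondecreasing along the list, averaging over those entries and applying Cauchy–Schwarz gives
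$$w^{i,u}_i-g_i\le a_i+r^{-1/2}.$$
Hardy's inequality gives $\sum_ia_i^2\le4\|w-g\|^2$. Together with the corresponding lower bound, this yields
$$\sum_i\sup_u(w_i^{i,u}-g_i)^2\le16\|w-g\|^2+4B.$$

By exchangeability, $R=N^{-1}E\sum_i\sup_u(w_i^{i,u}-\mu_i)^2$. Using (9), $R\le C(B/N+m^{-2})$. The stated choice of $m$ completes the proof. ∎

### A.5 Proof of Theorem 4.4

The rules $F_1$ and $F_2$ are deterministic, and $F_2$ is clearly continuous.

**Calibration.** Condition on the first $n_0$ observations and on the unordered remaining ones. The test point is then uniform among those indexed by $I$. The weights are fixed, and each $V_g$ is a bin mean, so each $V_g$ is calibrated. This covers $F_1$.

For $F_3$, it remains to check a draw from $\kappa$. Its atom has zero residual. At a value $t$, its density weighted by the residual and averaged over the test point is
$$\frac1{|I|}\sum_{l\in I}\{(Y_l-t)_+e_-(t)-(t-Y_l)_+e_+(t)\}=e_+(t)e_-(t)-e_-(t)e_+(t)=0.$$
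So a draw from the mixture $\nu$ is calibrated.

**Continuity of $F_3$.** The measure $\nu$ is weakly continuous in the outcomes. Its support is the whole interval between the smallest and largest outcomes in $I$: the density of $\kappa$ is positive almost everywhere on that interval, and $\nu$ has no mass outside it. The quantile function of $\nu$ is therefore continuous on $(0,1)$. Weak convergence then implies convergence of every such quantile.

**Selection error.** Let $r_g=E\{g(X)-\mu(X)\}^2$ and $\tau=n^{-2/3}+n^{-1}\log d$. We have $|\mathcal G|\le d4^m$, and by C3 some $g^*\in\mathcal G$ has $r_{g^*}\le4/m^2$. Put
$$L_g=\sum_{i\le n_0}\{(Y_i-g(X_i))^2-(Y_i-\mu(X_i))^2\}.$$
Hoeffding's lemma and the inequality $e^{-t/2}\le1-3t/8$ on $[0,1]$ give
$$Ee^{-L_g}\le\big(Ee^{-(g-\mu)^2(X)/2}\big)^{n_0}\le e^{-3n_0r_g/8}.$$
By Jensen's inequality, $E\max_g(3n_0r_g/8-L_g)\le\log|\mathcal G|$.

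Let $q$ be either the weight vector $w$ or the point mass at $\hat g$. In both cases $\sum_gq_gL_g\le L_{g^*}+\log|\mathcal G|$. For $w$, this holds because the left side equals the entropy of $w$ minus $\log\sum_ge^{-L_g}$. Since $EL_{g^*}=n_0r_{g^*}$,
$$E\sum_gq_gr_g\le\frac83\Big(r_{g^*}+\frac{2\log|\mathcal G|}{n_0}\Big)\le C\tau.\tag{10}$$
Convexity of the square now gives the bound for $F_2$.

**Binning error.** For fixed $g$, let $\Delta_g=\sup_u|V_g-\mu(X_N)|$, and let $J$ be the size of the test point's bin in $I$. By exchangeability, $E(1/J)\le(m+1)/|I|$. There are three contributions to $\Delta_g$:

- Imputation changes the bin mean by at most $1/J$.
- The mean noise in the bin has second moment at most $E\{1/(4J)\}$.
- The bin mean of $\mu$ differs from $\mu(X_N)$ by at most $r_g$ in mean square. This follows from exchangeability, since the bin means fit $\mu$ on $I$ at least as well as $g$ does.

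Hence $E\Delta_g^2\le3r_g+4(m+1)/|I|$. The weights are independent of the observations in $I$, and $|I|\ge n/2$. So (10) gives $E\sum_gq_g\Delta_g^2\le C\tau$, which proves the bound for $F_1$.

Finally, for every imputation, $\nu$ gives mass at most
$$h(t)=\sum_gw_g1\{\Delta_g>t\}+1/N$$
to points farther than $t$ from $\mu(X_N)$. An $S$-quantile can be that far away only if $S\le h(t)$ or $S\ge1-h(t)$. Integrating over $t$,
$$R(F_3,P)\le E\int_0^1 2t\cdot2h(t)\,dt=2E\sum_gw_g\Delta_g^2+\frac2N\le C\tau.\qquad∎$$
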